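# Fair Linear Models beyond Gaussian Features: Sharp Guarantees and Shape Bias under Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scores are attractive in regulated decisions because each coefficient can be audited. Tierny, Charpentier and Hu (2025) showed that, for Gaussian features, the best predictor under a relaxed demographic parity constraint is linear within each group and has a closed form. We remove the Gaussian assumption.

For arbitrary features with finite variance and non-atomic scores, we give a closed-form group-wise linear predictor with exactly the risk of the best fair predictor, linear or not. When full parity is requested, its unfairness is at most $1/16$ of the within-group score variance. We find the optimal constant at every fairness level, and the excess unfairness vanishes in the Gaussian case.

We then determine when linearity costs nothing. For light-tailed features and a generic common slope, this happens exactly when the groups are homothetic, or elliptical with a common generator. Finally, we bound the shape bias that the Gaussian bias decomposition omits. For log-concave features the sharp constant is $1-\pi^2/12$, in every dimension and for any number of groups.

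## 1 Introduction

In credit, insurance and medicine, a predictor often has to be both interpretable and fair. Linear models meet the first demand. A common way to express the second is *Demographic Parity* (DP), under which predictions have the same distribution in every sensitive group.

The two demands can conflict, because the most accurate fair predictor passes the score through a quantile map that is usually nonlinear. Tierny, Charpentier and Hu (2025), hereafter [TCH25], showed that the conflict disappears when every group has Gaussian features. Their theorem does not cover skewed, bounded or heavy-tailed features. For such data, groups with equal means and variances can still receive very different score distributions.

### 1.1 Main Contributions

- **A distribution-free closed form.** We construct a group-wise linear predictor that matches the optimal fair risk and exceeds the fairness budget by the smallest possible worst-case amount (Theorem 4). It reduces to the predictor of [TCH25] in their model. We also find the best linear recalibration that meets the budget exactly (Proposition 5).
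- **The exact range of the Gaussian formula.** Under a moment condition, we characterize the feature laws for which the optimal fair predictor is linear (Theorem 6). Exponential tails suffice for this characterization, and stretched-exponential tails do not (Proposition 8).
- **A sharp bound on shape bias.** For log-concave features, we find the largest unfairness that can survive the equalization of means and variances (Theorem 9).

All proofs are in the appendices.

### 1.2 Related Work

Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020) described the optimal DP predictor through Wasserstein barycenters. Chzhen and Schreuder (2022), hereafter [CS22], obtained the whole risk–fairness trade-off. Recent extensions treat general losses (Feng et al. 2026), pairwise constraints (Wang, Zhang and Wong 2026) and unaware predictors (Generali Lince et al. 2026). These optimal predictors are nonlinear in general.

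Linear solutions were derived in Gaussian models by [CS22], Fukuchi and Sakuma (2023) and [TCH25]. For general laws, Xu and Strohmer (2023) use affine maps with a relaxed constraint, which for a scalar score equalizes means and variances. Hu, Ratz and Charpentier (2023) restrict the output distribution rather than the form of the predictor.

| | Non-Gaussian features | Linear in each group | Uses score shapes |
|---|:-:|:-:|:-:|
| [CS22], general oracle | ✓ | | ✓ |
| Xu and Strohmer, affine maps | ✓ | ✓ | |
| Fukuchi and Sakuma; [TCH25] | | ✓ | |
| This paper | ✓ | ✓ | ✓ |

*Table 1: Scope of closed-form fair regressors.*

Several of our tools come from outside the fairness literature.

- The stability of location-scatter families under barycenters is known (Álvarez-Esteban et al. 2018), so the new part of Theorem 6 is necessity.
- Moment polynomials and Fourier counterexamples are used for Cramér–Wold theorems by Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007). There the projections are equal. Here they agree only up to a scale that depends on the direction.
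- The splitting of $\mathcal W_2^2$ into location, size and shape appears in Irpino and Verde (2015).
- For log-concave laws, the standard deviation is at most the Gini mean difference (Mohammed 2026). This would give Theorem 9 with the non-sharp constant $1/4$. Our Lemma 11 is an analogue, for distribution functions, of the minimum entropy theorem of Melbourne, Nayar and Roberto (2023).

### 1.3 Outline of the Paper

Section 2 fixes the setting, and Section 3 recalls the existing solutions and their limits. Section 4 contains the main results. Section 5 studies shape bias, and Section 6 describes estimation.

## 2 Problem Formulation

Consider features $X\in\mathbb R^d$, a sensitive attribute $S\in[M]$ with $p_s=\mathbb P(S=s)>0$, and a square-integrable response $Y$. We write $X^{(s)}$ for a vector with the law of $X$ given $S=s$. A predictor is a measurable $f$ with $\mathbb E f(X,S)^2<\infty$, and $\nu_{f|s}$ is its law in group $s$. The class $\mathcal F_{\rm lin}$ consists of all predictors $\langle x,b_s\rangle+c_s$, with arbitrary slopes and intercepts in each group.

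### 2.1 Measuring Risk

The risk $\mathcal R(f)=\mathbb E(f(X,S)-Y)^2$ is minimized by $f^*=\mathbb E[Y\mid X,S]$.

**Assumption 1.** The laws $\nu_{f^*|s}$ are non-atomic.

This assumption is in force throughout. Let $m_s^*$ and $\sigma_s>0$ be the mean and standard deviation of $\nu_{f^*|s}$, and put
$$\bar m=\sum_sp_sm_s^*,\qquad \bar\sigma=\sum_sp_s\sigma_s,\qquad V=\sum_sp_s\sigma_s^2 .$$
The standardized score is $z_s(x)=(f^*(x,s)-m^*_s)/\sigma_s$. Its distribution function and quantile function in group $s$ are $F_s$ and $q_s$.

### 2.2 Measuring Unfairness

Following [CS22] and [TCH25], we use
$$\mathcal U(f)=\min_{\nu}\sum_sp_s\mathcal W_2^2(\nu_{f|s},\nu),$$
which vanishes exactly under DP. For $\varepsilon\in[0,1]$, the $\varepsilon$-relative improvement problem is
$$\min\{\mathcal R(f):\ \mathcal U(f)\le\varepsilon\,\mathcal U(f^*)\}.\tag{1}$$
We abbreviate $\eta=1-\sqrt\varepsilon$ and $m_s^\varepsilon=\sqrt\varepsilon\,m_s^*+\eta\,\bar m$.

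## 3 Limitations of Existing Fair Predictors

**The nonlinear optimum.** Problem (1) has a known solution over all predictors.

**Lemma 2 (adapted from [CS22]).** *Let $\bar q=\sum_sp_s\sigma_sq_s$. The almost surely unique solution of (1) is*
$$f_\varepsilon^*(x,s)=m_s^\varepsilon+\sqrt\varepsilon\,\sigma_sz_s(x)+\eta\,\bar q\big(F_s(z_s(x))\big),$$
*and $\mathcal R(f^*_\varepsilon)=\mathcal R(f^*)+\eta^2\,\mathcal U(f^*)$.*

**The Gaussian optimum.** The main result of [TCH25] identifies a case in which this solution is linear.

**Lemma 3 (adapted from [TCH25]).** *If $f^*(x,s)=\langle x,\beta\rangle+\gamma s+\beta_0$ and every $X^{(s)}$ is Gaussian, then $f_\varepsilon^*$ equals*
$$f^{\rm TCH}_\varepsilon(x,s)=m_s^\varepsilon+(\sqrt\varepsilon\,\sigma_s+\eta\,\bar\sigma)\,z_s(x).$$

**What can go wrong.** For real $k\ge1$, consider the quantile functions
$$q^{(k)}(u)=\sqrt{2k+1}\;\mathrm{sign}(2u-1)\,|2u-1|^k,\qquad \int_0^1q^{(k)}q^{(l)}=\frac{\sqrt{(2k+1)(2l+1)}}{k+l+1}.\tag{2}$$
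Each defines a bounded symmetric law with variance one. Take $M$ equally likely groups, $d=1$ and $f^*(x,s)=x$, and give $X^{(s)}$ the quantile function $q^{(k^s)}$. Then $f_0^{\rm TCH}=f^*$, so the Gaussian formula makes no correction. Its unfairness tends to $(1-1/M)V$ as $k\to\infty$, by (4) below.

## 4 A Distribution-Free Framework for Fair Linear Regression

### 4.1 The General Model

From now on we assume only Assumption 1, $\mathbb E|X|^2<\infty$, and
$$f^*(x,s)=\langle x,\beta_s\rangle+\gamma_s .\tag{3}$$
This allows the regression functions of all three Gaussian models cited above. We compare the shapes of the group scores through
$$C_{ss'}=\int_0^1q_sq_{s'},\qquad T=C\,\mathrm{diag}(p),\qquad L=I-T,\qquad D=\max_{s,s'}\|q_s-q_{s'}\|_{L^2(0,1)} .$$
The matrix $L$ is self-adjoint for $\langle u,v\rangle_p=\sum_sp_su_sv_s$ and has spectrum in $[0,1]$ (Appendix A). We write $L^{1/2}$ for its positive semidefinite square root. Gaussian features give $D=0$.

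### 4.2 The Linear Risk–Fairness Trade-off

Let $\sigma=(\sigma_s)_{s\in[M]}$, and define
$$h_\varepsilon(r)=r^2\big[(1-\eta r)^2-\varepsilon\big],\qquad c(\varepsilon)=\max_{0\le r\le1}h_\varepsilon(r).$$

**Theorem 4 (Distribution-Free Fair Linear Predictor).** *For $\varepsilon\in[0,1]$, let*
$$g_\varepsilon(x,s)=m_s^\varepsilon+t_s^\varepsilon\,z_s(x),\qquad t^\varepsilon=\sigma-(1-\sqrt\varepsilon)\,L^{1/2}\sigma .$$

1. *We have $g_\varepsilon\in\mathcal F_{\rm lin}$, every $t_s^\varepsilon$ is positive, and $\mathcal R(g_\varepsilon)=\mathcal R(f_\varepsilon^*)$.*
2. *The unfairness satisfies*
$$\mathcal U(g_\varepsilon)\le\varepsilon\,\mathcal U(f^*)+\min\big\{c(\varepsilon)V,\ (1-\varepsilon)\bar\sigma^2D^2\big\}.$$
*Here $c(0)=1/16$, and $c(\varepsilon)\le(5\sqrt5-11)/2<0.091$ for all $\varepsilon$.*
3. *If $D=0$, then $g_\varepsilon=f_\varepsilon^{\rm TCH}=f_\varepsilon^*$ almost surely.*
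4. *The constant $c(\varepsilon)$ is optimal. For each $\varepsilon$ there is a model with two groups and one bounded feature in which every $f\in\mathcal F_{\rm lin}$ with $\mathcal R(f)\le\mathcal R(f_\varepsilon^*)$ has $\mathcal U(f)\ge\varepsilon\,\mathcal U(f^*)+c(\varepsilon)V$.*

Part 3 contains Lemma 3. At $\varepsilon=0$, part 2 gives unfairness at most $V/16$ for every feature law, whereas the Gaussian formula can leave almost $(1-1/M)V$.

If the fairness budget must be met exactly, the cost appears in the risk instead. Call $m_s+t_sz_s(x)$ a *recalibration* if all $t_s\ge0$. These are the nondecreasing affine post-processings of the score.

**Proposition 5 (Optimal Recalibration).** *Let $0<\varepsilon<1$ and $\mathcal U(f^*)>0$. Among recalibrations, (1) has the unique solution*
$$m_s=\bar m+\frac{m_s^*-\bar m}{1+\lambda},\qquad t=(I+\lambda L)^{-1}\sigma,$$
*where $\lambda>0$ is the unique value that makes the constraint an equality. If every group is elliptical, possibly with different generators, this predictor is optimal in all of $\mathcal F_{\rm lin}$. For $\varepsilon=0$ and $D>0$, only constant recalibrations are feasible.*

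Here a random vector with nonsingular covariance is *elliptical with generator $G$* if all its standardized one-dimensional projections have law $G$. Student groups with different degrees of freedom above two are one example covered by the proposition.

### 4.3 Characterizing Exact Linearity

Say that *linearity holds* if some member of $\mathcal F_{\rm lin}$ solves (1) among all predictors.

**Theorem 6 (Exact Range of the Gaussian Formula).** *Let $\varepsilon<1$, and suppose that each $X^{(s)}$ has a density.*

1. *Linearity holds if and only if $D=0$.*
2. *Suppose the groups share one slope $\beta_s=\beta\neq0$, and each coordinate of $X^{(1)}$ has all moments and is determined by them. Then linearity holds for every $\beta$ in the following two cases:*
   - *(H) $X^{(s)}\overset d=a_s+c_sX^{(1)}$ for some vectors $a_s$ and scalars $c_s>0$;*
   - *(E) all $X^{(s)}$ are elliptical with the same generator.*

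   *In every other case, the slopes for which linearity holds lie in the zero set of a nonzero polynomial. In particular, they form a Lebesgue-null set.*

The moment condition holds if $\mathbb Ee^{c|X^{(1)}|}<\infty$ for some $c>0$. Theorem 6 yields a converse to Lemma 3.

**Corollary 7 (Necessity of Gaussian Features).** *In the setting of Theorem 6(2), suppose the group covariances are not all proportional and the features are mutually independent in one group. Then linearity holds on a set of slopes of positive measure if and only if every group is Gaussian.*

The exponential moment cannot be replaced by a stretched-exponential one.

**Proposition 8 (Sharpness of the Tail Condition).** *Let $d\ge2$ and $0<\alpha<1$. Let $\Sigma_1,\dots,\Sigma_M$ be positive definite and not all proportional. There are feature densities with these covariances and with $\mathbb Ee^{|X|^\alpha}<\infty$ for which linearity holds for every common slope, although (H) and (E) both fail.*

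### 4.4 Interpreting the Correction

**Perspective 1: Shrinkage by shape.** When all shapes agree, $L^{1/2}\sigma=\sigma-\bar\sigma\mathbf 1$, and only differences between group scales are reduced. When shapes differ, $L$ is invertible and every spectral component of $\sigma$ is shrunk. An increasing affine map cannot change a shape, but it can reduce the scale at which differences in shape appear.

**Perspective 2: Coefficients.** In group $s$, the slope of $g_\varepsilon$ is $(t_s^\varepsilon/\sigma_s)\beta_s$. The correction therefore preserves the signs and ratios of the feature coefficients, and the ranking within each group.

## 5 Decomposition of Mean, Structural and Shape Biases

Let $f$ have non-atomic group laws, with standard deviations $\sigma_{f,s}$ and standardized quantile functions $q_{f,s}$. Put $\bar\sigma_f=\sum_sp_s\sigma_{f,s}$. The location–size–shape identity reads
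$$\mathcal U(f)=\underbrace{\mathrm{Var}(\mathbb E[f\mid S])}_{\text{first moment}}+\underbrace{\mathrm{Var}(\sigma_{f,S})}_{\text{second moment}}+\underbrace{\bar\sigma_f^2-\Big\|\sum_sp_s\sigma_{f,s}q_{f,s}\Big\|^2_{L^2}}_{\text{shape bias }\mathcal H(f)} .\tag{4}$$
The first two terms make up the decomposition of [TCH25]. The third is exactly its error outside the Gaussian model.

**Theorem 9 (Sharp Bound on Shape Bias).** *If every $\nu_{f|s}$ has a log-concave density, then*
$$0\le\mathcal H(f)\le\kappa\,\bar\sigma_f^2,\qquad \kappa=1-\frac{\pi^2}{12}\approx0.1775 .$$
*The upper bound is attained by two equally likely groups whose scores are a standard exponential variable and its negative.*

Linear images of log-concave vectors are log-concave. The theorem therefore applies to every linear model with nonzero slopes when each group has a log-concave feature density.

**Corollary 10 (Residual Unfairness for Log-Concave Features).** *Suppose every $\nu_{f^*|s}$ is log-concave.*

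1. *We have $\mathcal U(f_\varepsilon^{\rm TCH})\le\varepsilon\,\mathcal U(f^*)+\kappa\bar\sigma^2$, and equality can occur at $\varepsilon=0$.*
2. *In Theorem 4(2), $c(\varepsilon)$ can be replaced by $h_\varepsilon(\sqrt\kappa)$. This constant is optimal over log-concave models, among all $f\in\mathcal F_{\rm lin}$ with $\mathcal R(f)\le\mathcal R(f^*_\varepsilon)$.*

At $\varepsilon=0$, the exact worst cases are thus about $0.178\,V$ for the Gaussian formula and $0.059\,V$ for $g_0$.

## 6 Practical Implementation and Estimation

The plug-in version of $g_\varepsilon$ has three steps.

1. **Fit the base model.** Any linear estimator of (3) can be used.
2. **Estimate the group statistics.** Standardize and sort the fitted scores in each group. Inner products of the empirical quantile functions give $\hat C$. No labels are needed here.
3. **Assemble the predictor.** With $P=\mathrm{diag}(p)$, substitute the estimates into $L^{1/2}=P^{-1/2}(I-P^{1/2}CP^{1/2})^{1/2}P^{1/2}$ and then into Theorem 4.

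For i.i.d. data and a consistent base estimator, the resulting coefficients are consistent. Indeed, the empirical laws of the fitted scores converge in $\mathcal W_2$, and every later operation is continuous. We do not study convergence rates or report experiments.

## Conclusion

A closed-form fair linear model exists for every feature law with finite variance and non-atomic scores. One $M\times M$ matrix of quantile correlations suffices to reach the optimal fair risk with the best possible worst-case excess unfairness. For light-tailed densities and a generic common slope, the excess can be avoided only for homothetic groups or elliptical groups with a common generator. We leave open the exact solution of (1) over arbitrary slope vectors for general non-elliptical groups.

## References

- Álvarez-Esteban, P. C.; del Barrio, E.; Cuesta-Albertos, J. A.; Matrán, C. 2018. Wide consensus aggregation in the Wasserstein space. Application to location-scatter families. *Bernoulli* 24.
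- Bagnoli, M.; Bergstrom, T. 2005. Log-concave probability and its applications. *Economic Theory* 26.
- Bélisle, C.; Massé, J.-C.; Ransford, T. 1997. When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25.
- Chzhen, E.; Denis, C.; Hebiri, M.; Oneto, L.; Pontil, M. 2020. Fair regression with Wasserstein barycenters. *NeurIPS*.
- Chzhen, E.; Schreuder, N. 2022. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.* 50.
- Cuesta-Albertos, J. A.; Fraiman, R.; Ransford, T. 2007. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.
- Efron, B.; Johnstone, I. 1990. Fisher's information in terms of the hazard rate. *Ann. Statist.* 18.
- Feng, Y.; Wang, W.; Wong, R. K. W.; Zhang, X. 2026. Fair regression under demographic parity: a unified framework. arXiv:2601.10623.
- Fukuchi, K.; Sakuma, J. 2023. Demographic parity constrained minimax optimal regression under linear model. *NeurIPS*.
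- Generali Lince, M.; Divol, V.; Flamary, R.; Gaucher, S.; Loiseau, P. 2026. Geometry of relaxed fair regression. arXiv:2605.28233.
- Hu, F.; Ratz, P.; Charpentier, A. 2023. Parametric fairness with statistical guarantees. arXiv:2310.20508.
- Irpino, A.; Verde, R. 2015. Basic statistics for distributional symbolic variables: a new metric-based approach. *Adv. Data Anal. Classif.* 9.
- Le Gouic, T.; Loubes, J.-M.; Rigollet, P. 2020. Projection to fairness in statistical learning. arXiv:2005.11720.
- Melbourne, J.; Nayar, P.; Roberto, C. 2023. Minimum entropy of a log-concave variable for fixed variance. arXiv:2309.01840.
- Mohammed, N. 2026. When is the Gini loading more prudent? arXiv:2601.12414.
- Petersen, L. C. 1982. On the relation between the multidimensional moment problem and the one-dimensional moment problem. *Math. Scand.* 51.
- Rodino, L. 1993. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific.
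- Santambrogio, F. 2015. *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Tierny, B.; Charpentier, A.; Hu, F. 2025. Decomposing direct and indirect biases in linear models under demographic parity constraint. arXiv:2511.11294.
- Wang, W.; Zhang, X.; Wong, R. K. W. 2026. Fair regression under approximate demographic parity. arXiv:2610.25796.
- Xu, S.; Strohmer, T. 2023. Fair data representation for machine learning at the Pareto frontier. *JMLR* 24.

## Appendix A. Notations and Background

Unmarked norms and inner products of functions are those of $L^2(0,1)$. On the line, $\mathcal W_2$ is the $L^2$ distance between quantile functions. If one law is non-atomic, the monotone map from it gives the unique optimal coupling (Santambrogio 2015, Theorem 2.9 and Proposition 2.17).

Let $Q_f=(Q_{f|s})_s$ collect the group quantile functions of $f$. Give $L^2(0,1)^M$ the norm $\|Q\|_p^2=\sum_sp_s\|Q_s\|^2$, and let $\Pi$ be the orthogonal projection $(\Pi Q)_s=Q_s-\sum_{s'}p_{s'}Q_{s'}$. An average of quantile functions is a quantile function, so
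$$\mathcal U(f)=\|\Pi Q_f\|_p^2=\sum_sp_s\|Q_{f|s}\|^2-\Big\|\sum_sp_sQ_{f|s}\Big\|^2 .$$
Separating means and scales gives (4). For a recalibration $f=m_s+t_sz_s$, we obtain
$$\mathcal U(f)=\mathrm{Var}(m_S)+\langle t,Lt\rangle_p,\qquad \mathcal R(f)-\mathcal R(f^*)=\|m-m^*\|_p^2+\|t-\sigma\|_p^2 .\tag{5}$$

**Uniqueness in Lemma 2.** Every $f$ feasible for (1) satisfies
$$\mathcal R(f)-\mathcal R(f^*)\ge\|Q_f-Q_{f^*}\|_p^2\ge\|\Pi Q_f-\Pi Q_{f^*}\|_p^2\ge\eta^2\,\mathcal U(f^*).$$
Equality in the last two steps forces $Q_f=Q_{f^*}-\eta\,\Pi Q_{f^*}$. Equality in the first forces $f=Q_{f|s}(F_s(z_s))$ almost surely in group $s$. Together these give $f=f_\varepsilon^*$.

**Properties of $T$ and $L$.** The $q_s$ are centered, have norm one, and are strictly increasing. Hence
$$2C_{ss'}=\iint(q_s(u)-q_s(v))(q_{s'}(u)-q_{s'}(v))\,du\,dv>0 .$$
Thus $T$ has positive entries. It has trace one and is self-adjoint for $\langle\cdot,\cdot\rangle_p$. Also
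$$\langle t,Tt\rangle_p=\Big\|\sum_sp_st_sq_s\Big\|^2\in[0,\|t\|_p^2],$$
so $T$ and $L$ have spectrum in $[0,1]$.

If $\langle t,Lt\rangle_p=0$ for some $t\ne0$, then $t_sq_s$ does not depend on $s$. This gives $q_s=\pm q_{s'}$, and $C_{ss'}>0$ forces the plus sign. So $L$ is positive definite whenever $D>0$.

Finally, fix a $\langle\cdot,\cdot\rangle_p$-orthonormal basis $(e_k)$ with $Le_k=r_k^2e_k$ and $r_k\in[0,1]$. Put $\omega_k=\langle\sigma,e_k\rangle_p^2$. Then
$$\sum_k\omega_k=V,\qquad \mathcal U(f^*)=\mathrm{Var}(m^*_S)+\sum_k\omega_kr_k^2 .$$

## Appendix B. Proofs of Theorem 4 and Proposition 5

### B.1 Proof of Theorem 4

**Step 1: Positivity and risk.** On $[0,1]$ we have $\sqrt{1-x}=1-\sum_{j\ge1}b_jx^j$, with $b_j>0$ and $\sum_jb_j=1$. Therefore
$$t^\varepsilon=\sqrt\varepsilon\,\sigma+\eta\sum_{j\ge1}b_jT^j\sigma$$
has positive entries. By (5),
$$\mathcal R(g_\varepsilon)-\mathcal R(f^*)=\eta^2\big(\mathrm{Var}(m_S^*)+\langle\sigma,L\sigma\rangle_p\big)=\eta^2\,\mathcal U(f^*).$$
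Lemma 2 now gives part 1.

**Step 2: Unfairness.** Again by (5),
$$\mathcal U(g_\varepsilon)-\varepsilon\,\mathcal U(f^*)=\sum_k\omega_kh_\varepsilon(r_k)\le c(\varepsilon)V .\tag{6}$$
Since $\varepsilon=(1-\eta)^2$, we can factor
$$h_\varepsilon(r)=\eta\,r^2(1-r)(2-\eta-\eta r).\tag{7}$$
In particular $h_\varepsilon(r)\le(1-\varepsilon)r^2(1-r^2)$. The smallest entry of $C$ is $1-D^2/2>0$, so $(T\sigma)_s\ge(1-D^2/2)\bar\sigma$. Hence
$$\sum_k\omega_kr_k^2(1-r_k^2)=\langle\sigma,T\sigma\rangle_p-\|T\sigma\|_p^2\le\bar\sigma^2\big[1-(1-D^2/2)^2\big]\le\bar\sigma^2D^2 .$$
This proves the second bound in part 2.

The function $h_0(r)=r^2(1-r)^2$ has maximum $1/16$. In general $\eta(2-\eta(1+r))\le1/(1+r)$, so $h_\varepsilon(r)\le r^2(1-r)/(1+r)$. The right side is largest at $r=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2$.

**Step 3: Equal shapes.** If $D=0$, then $T$ is the orthogonal projection onto constant vectors. So $L^{1/2}\sigma=\sigma-\bar\sigma\mathbf 1$ and $g_\varepsilon=f_\varepsilon^{\rm TCH}$. Moreover $\bar q=\bar\sigma q_s$ and $q_s(F_s(z_s))=z_s$ almost surely, so Lemma 2 gives the same predictor.

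**Step 4: Optimality.** The case $\varepsilon=1$ is trivial, so let $\eta>0$. By (7),
$$(\log h_\varepsilon)'(r)=\frac2r-\frac1{1-r}-\frac{\eta}{2-\eta-\eta r},\qquad 0<\frac{\eta}{2-\eta-\eta r}\le\frac1{1-r}.$$
Thus $h_\varepsilon$ increases on $[0,1/2]$ and decreases on $[2/3,1]$. Choose a maximizer $r\in[1/2,2/3]$. By (2) and continuity, some $k>1$ satisfies $\langle q^{(1)},q^{(k)}\rangle=1-2r^2$.

Take two equally likely groups with feature quantile functions $q^{(1)}$ and $q^{(k)}$, and let $f^*(x,s)=x$. Then $V=1$, $\mathcal U(f^*)=r^2$, and $L$ has eigenvalues $r^2<1-r^2$.

Every $f\in\mathcal F_{\rm lin}$ has the form $m_s+t_sx$ with $t\in\mathbb R^2$. If $\mathcal R(f)\le\mathcal R(f_\varepsilon^*)$, then $\|t-\mathbf 1\|_p\le\eta r$, so $\|t\|_p\ge1-\eta r$. Both feature laws are symmetric, so replacing $t_s$ by $|t_s|$ leaves $\mathcal U(f)$ unchanged. By (5),
$$\mathcal U(f)\ge r^2\|t\|_p^2\ge r^2(1-\eta r)^2=\varepsilon\,\mathcal U(f^*)+c(\varepsilon)V .\qquad\blacksquare$$

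### B.2 Proof of Proposition 5

For $\lambda>0$, the stated pair $(m,t)$ is the unique minimizer over $\mathbb R^{2M}$ of the strictly convex function
$$\|m-m^*\|_p^2+\|t-\sigma\|_p^2+\lambda\big(\mathrm{Var}(m_S)+\langle t,Lt\rangle_p\big).$$
It defines a recalibration, because
$$t=\frac1{1+\lambda}\sum_{j\ge0}\Big(\frac{\lambda}{1+\lambda}\Big)^jT^j\sigma$$
has positive entries. Its unfairness is
$$\frac{\mathrm{Var}(m_S^*)}{(1+\lambda)^2}+\sum_k\frac{\omega_kr_k^2}{(1+\lambda r_k^2)^2},$$
which decreases continuously and strictly from $\mathcal U(f^*)$ to $0$. So exactly one $\lambda$ makes the constraint an equality. For this $\lambda$, any other feasible recalibration has a larger penalized objective and no larger unfairness. Its risk is therefore larger.

Now let every group be elliptical, and let $f\in\mathcal F_{\rm lin}$ have group means $m_s$ and standard deviations $t_s$. The recalibration $m_s+t_sz_s$ has the same group laws as $f$. Its risk is no larger, since $\mathrm{Var}(f-f^*\mid S=s)\ge(t_s-\sigma_s)^2$.

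The claim for $\varepsilon=0$ follows from (5), because $L$ is positive definite when $D>0$. $\blacksquare$

## Appendix C. Proofs of Theorem 6, Corollary 7 and Proposition 8

### C.1 Proof of Theorem 6

**Step 1: Linearity is equivalent to equal shapes.** If $D=0$, apply Theorem 4(3).

Conversely, suppose linearity holds. By uniqueness in Lemma 2, in each group an affine function $\langle x,b_s\rangle+c_s$ agrees almost surely with a measurable function of $\langle x,\beta_s\rangle$.

Suppose $b_s$ were not a multiple of $\beta_s$. Choose $e\perp\beta_s$ with $\langle e,b_s\rangle\ne0$. The set of agreement meets each line parallel to $e$ at most once, so it is Lebesgue-null. This is impossible, because $X^{(s)}$ has a density.

Hence $f_\varepsilon^*(\cdot,s)$ is almost surely affine in $z_s$. Since $\eta>0$, the function $\bar q$ is affine in $q_s$. Both are centered and $\langle\bar q,q_s\rangle>0$, so $q_s=\bar q/\|\bar q\|$ for every $s$. This proves part 1.

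**Step 2: Moment identities.** Each of (H) and (E) gives $D=0$ for every $\beta$. For the converse, let $B$ be the set of slopes with $D=0$, and suppose that no nonzero polynomial vanishes on $B$. We must prove (H) or (E).

Center each $X^{(s)}$. Its covariance $\Sigma_s$ is positive definite, since it has a density. For $\beta\in B$, the variable $\langle\beta,X^{(s)}\rangle$ is distributed as a multiple of $\langle\beta,X^{(1)}\rangle$, so it has all moments. As $B$ spans $\mathbb R^d$, so does $X^{(s)}$ have all moments.

Define the homogeneous polynomials $A_s(\beta)=\beta^\top\Sigma_s\beta$ and $P_{s,k}(\beta)=\mathbb E\langle\beta,X^{(s)}\rangle^k$. For all $s$ and $k$,
$$\frac{P_{s,k}(\beta)}{A_s(\beta)^{k/2}}=\frac{P_{1,k}(\beta)}{A_1(\beta)^{k/2}}\qquad(\beta\in B).\tag{8}$$

**Step 3: Proportional covariances.** Suppose $\Sigma_s=c_s^2\Sigma_1$ with $c_s>0$ for all $s$. Then $P_{s,k}-c_s^kP_{1,k}$ vanishes on $B$, hence identically. So $X^{(s)}/c_s$ and $X^{(1)}$ have the same mixed moments.

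A law on $\mathbb R^d$ with all moments is determined by them if each of its coordinate marginals is (Petersen 1982). Thus (H) holds.

**Step 4: Non-proportional covariances.** Suppose some $\Sigma_j$ is not proportional to $\Sigma_1$, so that $d\ge2$. Squaring (8) gives
$$P_{s,k}^2A_1^k=P_{1,k}^2A_s^k\tag{9}$$
on $B$, and hence as an identity of polynomials.

The form $A_1$ is irreducible over $\mathbb R$, since a real linear factor would make it vanish on a hyperplane. It does not divide $A_j$. By unique factorization and (9) with $s=j$, the polynomial $A_1^k$ divides $P_{1,k}^2$. Comparing degrees gives $P_{1,k}^2=\alpha_kA_1^k$ for a constant $\alpha_k$. Then (9) gives $P_{s,k}^2=\alpha_kA_s^k$ for every $s$.

The function $P_{s,k}/A_s^{k/2}$ is continuous on the connected set $\mathbb R^d\setminus\{0\}$ and has constant square, so it is constant. By (8), the constant does not depend on $s$.

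Every standardized projection in every group therefore has the moments of the standardized first coordinate of $X^{(1)}$. That law is determined by its moments, so (E) holds. $\blacksquare$

### C.2 Proof of Corollary 7

Gaussian groups satisfy (E). Conversely, suppose linearity holds on a set of positive measure. The covariances rule out (H), so (E) holds with some generator $G$, and $d\geq2$.

In the group with independent features, two standardized coordinates $Z_1,Z_2$ are independent with law $G$, and $(Z_1+Z_2)/\sqrt2$ also has law $G$. Iterating and applying the central limit theorem gives $G=\mathcal N(0,1)$. All projections in all groups are then Gaussian. $\blacksquare$

### C.3 Proof of Proposition 8

Fix $\alpha<a<b<1$. We use three facts about the Gevrey class of order $1/b$ (Rodino 1993, §§1.4 and 1.6).

- It contains nonzero real functions supported in any given interval.
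- It contains the real-analytic functions, and is stable under products and under precomposition with real-analytic maps.
- Its compactly supported members have Fourier transforms that are $O(e^{-c|x|^b})$ for some $c>0$.

Take such a function $\chi\neq0$ supported in $[1,2]$, and set
$$\psi_s(\xi)=\chi(\xi^\top\Sigma_s\xi)\,\xi_1^2/|\xi|^2 .$$
This function is real, even, compactly supported, zero near the origin, and Gevrey of order $1/b$. It is therefore the Fourier transform of a real function $k_s=O(e^{-c|x|^b})$ whose integral and moments all vanish.

Let $W$ have density proportional to $e^{-|\theta x|^a}$, with $\theta>0$ chosen so that its covariance is $I$. Write its characteristic function as $\varphi(|\xi|)$, and let $\pi_s$ be the density of $\Sigma_s^{1/2}W$. Since $b>a$, some $\delta>0$ satisfies $\delta|k_s|\le\pi_s$ for all $s$.

Give $X^{(s)}$ the density $\pi_s+\delta k_s$. It is centered with covariance $\Sigma_s$, and $\mathbb Ee^{|X^{(s)}|^\alpha}<\infty$ because the density is at most $2\pi_s$. Its standardized projection on $\beta$ has characteristic function
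$$u\longmapsto\varphi(|u|)+\delta\,\chi(u^2)\,\beta_1^2/|\beta|^2 ,$$
where $\beta_1$ is the first coordinate of $\beta$. This does not depend on $s$, so $D=0$ for every $\beta$. It does depend on the direction of $\beta$, so (E) fails. The covariances rule out (H). $\blacksquare$

## Appendix D. Proofs of Theorem 9 and Corollary 10

The key fact is that every standardized log-concave quantile function is strongly correlated with the logistic one.

**Lemma 11.** *If $q$ is the quantile function of a log-concave density with mean zero and variance one, then*
$$\int_0^1q(u)\log\frac u{1-u}\,du\ \ge\ \frac{\pi^2}6 .$$

We first prove an estimate on intervals, and then reduce Lemma 11 to it by a variational argument.

### D.1 An Interval Estimate

Put $\rho=\pi^2/6-1=0.644934\ldots$ and
$$w(v)=\frac{-\log v}{1-v}-1=\sum_{k\ge1}\frac{(1-v)^k}{k+1},\qquad 0<v<1 .$$
The function $w$ decreases from $\infty$ to $0$, with $w'<0$. A primitive of $w^2$ is $v+v\log^2v/(1-v)$. The series and this primitive give $\int_0^1w=\rho$ and $\int_0^1w^2=1$.

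For an interval $I\subset(0,1)$, let $\mu_I$ and $\tau_I$ be the averages of $w$ and $w^2$ over $I$. Define
$$\Gamma(z)=1-\rho^2+0.42\,(z-\rho).$$
This function is affine and increasing, with $\Gamma(0)>0.313$ and $\int_0^1\Gamma(w)=1-\rho^2$.

**Lemma 12.** *For every interval $I$ of positive length, $\max\{\tau_I-\mu_I^2,\ 1-\mu_I^2/\tau_I\}\le\Gamma(\mu_I)$.*

*Proof.* **Step 1: Reduction to end intervals.** Let $I=(v_0,v_1)$ with $0<v_0<v_1<1$. By monotonicity of $w$ and continuity, there is an interval $I'\supset I$ with $\mu_{I'}=\mu_I$. It has the form $(0,v)$ if $\mu_I\ge\rho$, and the form $(v,1)$ otherwise.

The function $(w-w(v_0))(w-w(v_1))$ is nonpositive on $I$ and nonnegative elsewhere. Its average over $I'$ is thus at least its average over $I$, which gives $\tau_{I'}\ge\tau_I$. Both quantities in the lemma increase with $\tau_I$, so it suffices to treat end intervals.

**Step 2: Intervals $(0,e^{-t})$ with $t\ge0$.** At a uniform point of this interval, $w$ has the law of $\xi(t+Z)$, where $Z$ is standard exponential and $\xi(y)=y/(1-e^{-y})-1$. We have $\xi(0)=0$, $\xi'>0$, and
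$$0\le\xi''(2y)=\frac{y\coth y-1}{2\sinh^2y}\le\frac16,$$
because $y\coth y\le1+y^2/3$ and $\sinh y\ge y$.

Let $\mu(t)$ and $\Delta(t)$ be the mean and variance of $\xi(t+Z)$. Convexity and integration by parts give
$$\mu'(t)\ge\mathbb E\xi'(Z)=\mathbb E\xi(Z)=\rho .$$
Below, $\xi$ and $\xi'$ are evaluated at $t+Z$. The functions $\xi$, $\xi'$ and $y/6-\xi'(y)$ are nondecreasing, so Chebyshev's covariance inequality gives
$$0\le\Delta'(t)=2\,\mathrm{Cov}(\xi,\xi')\le\tfrac13\mathrm{Cov}(\xi,Z).$$
Integration by parts and the same inequality give
$$\mathrm{Cov}(\xi,Z)=\mathbb E[Z\xi']=\mu'(t)+\mathrm{Cov}(Z,\xi')\le\mu'(t)+\tfrac16 .$$
Hence $\Delta'\le\frac13\big(1+\frac1{6\rho}\big)\mu'\le0.42\,\mu'$. Since $\mu(0)=\rho$ and $\Delta(0)=1-\rho^2$, we get
$$1-\rho^2\le\Delta(t)\le\Gamma(\mu(t)).\tag{10}$$

This bounds the first quantity in the lemma. If $\tau_I\ge1$, the second is no larger than the first. If $\tau_I<1$, the second is at most $1-\rho^2\le\Gamma(\mu_I)$, because $\mu_I\ge\rho$.

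**Step 3: Intervals $(v,1)$ with $0<v\le0.03$.** On every interval $(v,1)$ we have $\tau_I\le1$. So in this step and the next it suffices to bound $1-\mu_I^2/\tau_I$, which is the minimum over $c$ of the average of $(1-cw)^2$ on $I$.

Let $\Phi(z)=(1-\rho z)^2-\Gamma(z)$, so that $\int_0^1\Phi(w)=0$. Put $t=-\log v\ge3.5$. Since $\xi(y)\ge y-1$, we have $\mu(t)\ge t\geq 3.5$. By (10), the average of $\Phi(w)$ over $(0,v)$ is
$$(1-\rho\mu(t))^2+\rho^2\Delta(t)-\Gamma(\mu(t))\ \ge\ (\mu(t)-\rho)\big[\rho^2(\mu(t)+\rho)-2\rho-0.42\big].$$
The bracket exceeds $0.01$ when $\mu(t)\ge3.5$. Therefore $\int_v^1\Phi(w)\le0$, and the choice $c=\rho$ gives the bound.

**Step 4: Intervals $(1-x,1)$ with $0<x\le0.97$.** Here
$$\mu_I=\sum_{k\ge1}\frac{x^k}{(k+1)^2}=\frac{\mathrm{Li}_2(x)}x-1,\qquad \tau_I=1-\frac{(1-x)\log^2(1-x)}{x^2}.$$
The mean $\mu_I$ increases with $x$. Integrating the square of the series for $w$ gives
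$$\frac{\tau_I}{\mu_I^2}=\mathbb E\Big[1+\frac{KK'}{K+K'+1}\Big],$$
where $K,K'$ are independent with $\mathbb P(K=k)=\mathbb P(K'=k)\propto x^k/(k+1)^2$ for $k\geq1$. This law increases stochastically with $x$, by monotonicity of likelihood ratios. The integrand increases in each variable. So $1-\mu_I^2/\tau_I$ also increases with $x$.

The closed forms give the following values.

| $x$ | $\mu_I$ (rounded) | $\tau_I$ (rounded) | upper bound on $1-\mu_I^2/\tau_I$ | lower bound on $\Gamma(\mu_I)$ |
|---|---|---|---|---|
| $0^+$ | 0 | – | – | 0.313 |
| 0.50 | 0.1645 | 0.03909 | 0.309 | 0.382 |
| 0.75 | 0.3046 | 0.1459 | 0.365 | 0.441 |
| 0.90 | 0.4441 | 0.3454 | 0.430 | 0.499 |
| 0.97 | 0.5545 | 0.6080 | 0.495 | – |

Each upper bound is smaller than the lower bound in the preceding row. By the two monotonicity properties, the inequality holds for every $x$ between consecutive rows. $\blacksquare$

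### D.2 Proof of Lemma 11

**Step 1: An isometry.** For centered $q\in L^2(0,1)$, let
$$(\mathcal Mq)(v)=\frac1{1-v}\int_v^1q-q(v).$$
This mean residual life transform is a classical isometry (see Efron and Johnstone 1990). To check this, note that $(\int_v^1q)^2/(1-v)$ has derivative $(\mathcal Mq)^2-q^2$. It vanishes at $0$, and it tends to $0$ at $1$ by Cauchy–Schwarz.

Let $q_+(u)=-\log(1-u)-1$ and $q_-(u)=1+\log u$. These are the standardized quantile functions of an exponential variable and of its negative. Direct integration gives $\mathcal Mq_+=1$ and $\mathcal Mq_-=w$.

Since $q_++q_-=\log\frac u{1-u}$, the lemma states that $a=\mathcal Mq$ satisfies
$$J(a):=\frac{\langle a,1+w\rangle}{\|a\|}\ \ge\ 1+\rho .\tag{11}$$

**Step 2: Consequences of log-concavity.** A log-concave density has log-concave distribution and survival functions (Bagnoli and Bergstrom 2005). In terms of quantiles, $uq'(u)$ is nondecreasing and $(1-u)q'(u)$ is nonincreasing. By Fubini's theorem,
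$$a(v)=\frac{\int_v^1(1-u)q'(u)\,du}{1-v},\qquad \frac{a(v)}{w(v)}=\frac{\int_v^1uq'(u)\,\frac{1-u}u\,du}{\int_v^1\frac{1-u}u\,du}.$$
Both are averages of monotone functions over $(v,1)$. So $a$ belongs to the cone
$$\mathcal A=\{a>0:\ a\text{ is nonincreasing and }a/w\text{ is nondecreasing}\}.$$
Equivalently, $\log a$ is locally Lipschitz and $(\log a)'=\theta\,(\log w)'$ for a measurable $\theta$ with values in $[0,1]$. We prove (11) on all of $\mathcal A$.

**Step 3: A minimizer exists.** Normalize $a$ to equal $1$ at the point where $w=1$. Then $\min(1,w)\le a\le\max(1,w)$. By Arzelà–Ascoli and dominated convergence, the normalized functions form a compact subset of $L^2\setminus\{0\}$. So $J$ has a minimizer $a$ on $\mathcal A$.

Rescale this minimizer so that $e=1+w-a$ is orthogonal to $a$. Then
$$J(a)^2=\|a\|^2=\|1+w\|^2-\|e\|^2=2+2\rho-\|e\|^2 .$$
It remains to show that $\|e\|^2\le1-\rho^2$.

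**Step 4: Structure of the minimizer.** Let $G(v)=\int_v^1ae$, so that $G(0)=G(1)=0$. Take $\theta_0\in\{0,1\}$ and a measurable set $B$ contained in a compact subinterval of $(0,1)$. The function
$$k(v)=\int_0^v\mathbf 1_B\,(\theta_0-\theta)\,(\log w)'$$
is bounded, and $a\exp(\delta k)\in\mathcal A$ for $0\le\delta\le1$. Differentiating $\log J$ at $\delta=0$ and using Fubini's theorem gives
$$0\le\int_0^1aek=\int_BG\,(\theta_0-\theta)\,(\log w)' .$$
The set $B$ is arbitrary and $(\log w)'<0$. Hence $\theta=1$ almost everywhere on $\{G>0\}$, and $\theta=0$ almost everywhere on $\{G<0\}$.

**Step 5: Assembling the bound.** Let $I$ be a component of the open set $\{G\ne0\}$. By Step 4, $a$ is either constant on $I$ or a multiple of $w$ on $I$. Since $G$ vanishes at both ends of $I$, we also have $\int_Iae=0$.

Thus $a$ is the orthogonal projection of $1+w$, in $L^2(I)$, onto the span of $1$ or the span of $w$. In these two cases $\int_Ie^2$ equals $|I|(\tau_I-\mu_I^2)$ or $|I|(1-\mu_I^2/\tau_I)$, respectively. By Lemma 12,
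$$\int_Ie^2\le|I|\,\Gamma(\mu_I)=\int_I\Gamma(w).$$
On $\{G=0\}$ we have $ae=-G'=0$ almost everywhere, so $e=0$ almost everywhere there. Summing over the components and using $\Gamma(w)>0$,
$$\|e\|^2\le\int_0^1\Gamma(w)=1-\rho^2 .\qquad\blacksquare$$

### D.3 Proof of Theorem 9

The triangle inequality gives $\mathcal H(f)\ge0$. For the upper bound, let $\ell=q_++q_-$. By the isometry, $\|\ell\|^2=2+2\rho=\pi^2/3$. Cauchy–Schwarz and Lemma 11 give
$$\Big\|\sum_sp_s\sigma_{f,s}q_{f,s}\Big\|^2\ge\frac{\big(\sum_sp_s\sigma_{f,s}\langle q_{f,s},\ell\rangle\big)^2}{\|\ell\|^2}\ge\frac{\pi^2}{12}\,\bar\sigma_f^2 .$$
Hence $\mathcal H(f)\le\kappa\bar\sigma_f^2$. For the two exponential groups the sum on the left is $\ell/2$, so equality holds. $\blacksquare$

### D.4 Proof of Corollary 10

**The Gaussian formula.** The group scales of $f_\varepsilon^{\rm TCH}$ average to $\bar\sigma$. Its first two terms in (4) are $\varepsilon$ times those of $f^*$, so they sum to at most $\varepsilon\,\mathcal U(f^*)$. Theorem 9 bounds the third term.

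Now take two equally likely groups with feature quantile functions $q_+$ and $q_-$, and let $f^*(x,s)=x$. In this model $f_0^{\rm TCH}=f^*$, $V=\bar\sigma=1$ and $\mathcal U(f^*)=\kappa$, which gives equality.

**The upper bound for $g_\varepsilon$.** Theorem 9, applied to the standardized scores, gives $\langle\mathbf 1,T\mathbf 1\rangle_p\ge1-\kappa$. Since $T$ is positive semidefinite with trace one, one eigenvalue is at least $1-\kappa$ and the others are at most $\kappa$. So each $r_k$ satisfies
$$r_k\le\sqrt\kappa<\tfrac12\qquad\text{or}\qquad r_k\ge\sqrt{1-\kappa}>\tfrac23 .$$
By the monotonicity in Step 4 of Appendix B.1, $h_\varepsilon(r_k)$ is at most the larger of $h_\varepsilon(\sqrt\kappa)$ and $h_\varepsilon(\sqrt{1-\kappa})$.

The factor $r^2(1-r)$ in (7) exceeds $0.10$ at $\sqrt\kappa$ and is below $0.08$ at $\sqrt{1-\kappa}$. The remaining factor is nonnegative and nonincreasing in $r$. Hence $h_\varepsilon(r_k)\le h_\varepsilon(\sqrt\kappa)$ for all $k$, and (6) gives the bound.

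**Optimality.** In the exponential model above, $L$ has eigenvalues $\kappa$ and $1-\kappa$. Let $f=m_s+t_sx$ satisfy $\mathcal R(f)\le\mathcal R(f_\varepsilon^*)$. Then $\|t-\mathbf 1\|_p^2\le\eta^2\kappa<1/2$, so both $t_s$ are positive. By (5),
$$\mathcal U(f)\ge\kappa\|t\|_p^2\ge\kappa(1-\eta\sqrt\kappa)^2=\varepsilon\,\mathcal U(f^*)+h_\varepsilon(\sqrt\kappa)\,V .\qquad\blacksquare$$
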